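# A one-supermartingale proof of convergence for the importance sampling parameter search for Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the almost sure convergence of Kawai's stochastic approximation algorithms for the optimal Esscher parameter of a non-degenerate Lévy process, under his moment conditions. The squared distance to the optimum is capped at a constant, and one nonnegative supermartingale then controls both the iterates and the number of truncations. For the constrained algorithm, the constraint set is compact and convex, with the second moment of the gradient estimator bounded on it. For the unconstrained algorithm, an optimum is assumed to exist, the truncation sets absorb every bounded set, and rejected iterates are reset into a fixed bounded set. These conditions on the sets and resets are not all spelled out in the original statements, and examples show that none of them can be dropped.

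*Keywords:* Esscher transform, Monte Carlo simulation, random truncation, stochastic approximation algorithm, supermartingale, variance reduction.

*2020 Mathematics Subject Classification:* 65C05, 62L20, 60G42, 60G51.

## 1 Introduction

Importance sampling replaces the law of a Monte Carlo sample by another law and compensates with a likelihood ratio. Within a parametric family of laws, the best choice minimizes a variance that is itself unknown, so it is natural to look for it by stochastic approximation. Su and Fu [14] and Arouna [2] did this for Gaussian models, and Kawai [6] for the Esscher transform of a pure-jump Lévy process. The main result of [6] is the almost sure convergence of two algorithms. One is confined to a compact set (Theorem 3.2 there), and the other is truncated on a growing sequence of compact sets (Theorem 3.7 there).

The proofs in [6] verify the hypotheses of general theorems of Kushner and Yin [8], Chen and Zhu [4] and Delyon [5]. The hard step, that only finitely many truncations occur, lies inside those theorems. The simplest self-contained treatment of this step that we know is due to Lelong [9]. He corrects the iterates by the tail of the noise series and confines the corrected sequence to a ball by induction. He then excludes infinitely many truncations by contradiction, and proves convergence by a further pathwise argument. Andrieu, Moulines and Priouret [1] bound the number of resets of a related scheme with Markovian noise, while Lemaire and Pagès [10] avoid truncation by changing the algorithm.

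The purpose of this paper is to obtain stability and convergence together, for both algorithms, from one inequality for the function $\|\lambda-\lambda^*\|^2\wedge R$, where $\lambda^*$ is the optimum. Where this function equals $R$ it cannot increase, so the growth of the gradient at infinity plays no role. Moreover, each reset after a fixed number of initial ones lowers it by at least one, so the resets can be counted inside the same supermartingale. No stopping time or corrected sequence is needed, and the only limit theorem for martingales we use is Doob's.

The way we assemble the supermartingale is that of Robbins and Siegmund [12], and for the constrained algorithm the argument reduces to the classical one for projected stochastic gradients. Capping a Lyapunov function is a relative of stopping it on leaving a level set, as in Kushner [7]. What we contribute is the use of the cap to pay for the truncations.

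Read literally, the two theorems of [6] are false, so we must say how we read them.

- In the constrained case, we take the constraint set convex, as in [3], with the second moment of the gradient estimator bounded on it. The proof in [6] relies on this bound. It is automatic for polytopes in the admissible domain and for compact sets in its interior.
- In the unconstrained case, we take the "projection" to be a reset into a fixed bounded set, as in the algorithm of Chen and Zhu that [6] invokes. We also require the truncation sets to absorb bounded sets. For nearest-point projection we prove what remains true: the iterates either converge to the optimum or tend to infinity.

Section 2 fixes the setting and collects the properties of the variance. Section 3 proves the convergence theorems. Section 4, on which the proofs do not depend, shows by examples that none of the four conditions above can be removed. Section 5 contains closing remarks.

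## 2 Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\mathbb N_0:=\{0,1,\dots\}$. Let $\{X_t:t\ge0\}$ be a Lévy process in $\mathbb R^d$ without Gaussian part, with Lévy measure $\nu$ and natural filtration $(\mathscr F_t)_{t\geq 0}$. Fix $T>0$. *Throughout, $X_T$ is non-degenerate, that is, not concentrated on a hyperplane.* This is the sense in which non-degeneracy is used in Proposition 2.3 of [6].

We use Doob's theorem in the following form: a nonnegative supermartingale $\{S_n\}$ converges almost surely, and $\mathbb E[\lim_nS_n]\le\mathbb E[S_0]$.

### 2.1 Esscher transform

Put $\varphi_T(\lambda):=\ln\mathbb E[e^{\langle\lambda,X_T\rangle}]$ and $\Lambda_1:=\{\lambda:\varphi_T(\lambda)<+\infty\}$. For $\lambda\in\Lambda_1$, the Esscher transform $\mathbb Q_\lambda$ has density $e^{\langle\lambda,X_T\rangle-\varphi_T(\lambda)}$ with respect to $\mathbb P$ on $\mathscr F_T$. Its mean is
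$$\nabla\varphi_T(\lambda)=e^{-\varphi_T(\lambda)}\,\mathbb E\big[X_Te^{\langle\lambda,X_T\rangle}\big],$$
provided that $\mathbb E[\|X_T\|e^{\langle\lambda,X_T\rangle}]<+\infty$. This holds in the interior of $\Lambda_1$. At boundary points where it holds, we take the formula as the definition of $\nabla\varphi_T$.

### 2.2 Importance sampling variance reduction

Let $F\in L^2(\Omega,\mathscr F_T,\mathbb P)$ be a functional of the path with $\mathbb P(F\ne0)>0$, and let $C:=\mathbb E[F]$. The variance of the importance sampling estimator of $C$ under $\mathbb Q_\lambda$, and the estimator of its gradient, are
$$V(\lambda):=\mathbb E\big[F^2e^{-\langle\lambda,X_T\rangle+\varphi_T(\lambda)}\big]-C^2,\qquad Y(\lambda):=(\nabla\varphi_T(\lambda)-X_T)\,F^2e^{-\langle\lambda,X_T\rangle+\varphi_T(\lambda)},$$
with $V:=+\infty$ outside $\Lambda_1$. Write $\Gamma(\lambda):=\mathbb E[\|Y(\lambda)\|^2]$. The admissible domain of [6] is
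$$\Lambda_4:=\big\{\lambda\in\Lambda_1:\mathbb E\big[(1+\|X_T\|^2)F^4e^{-2\langle\lambda,X_T\rangle}\big]<+\infty\big\}.$$
Let $\Lambda$ be the set of points of $\Lambda_4$ at which $\nabla\varphi_T$, and hence $Y$, is defined. It contains the interior of $\Lambda_4$.

Let $X'$ be a copy of $X_T$ independent of $\mathscr F_T$, and set $Z:=X'-X_T$. Integrating out $X'$ gives
$$V(\lambda)+C^2=\mathbb E\big[F^2e^{\langle\lambda,Z\rangle}\big]\quad(\lambda\in\mathbb R^d),\qquad Y(\lambda)=\mathbb E\big[F^2Ze^{\langle\lambda,Z\rangle}\,\big|\,\mathscr F_T\big]\quad(\lambda\in\Lambda).\tag{2.1}$$

**Lemma 2.1.**

(i) *The set $\Lambda$ is convex, and $V$ and $\Gamma$ are bounded on the convex hull of any finite subset of $\Lambda$.*

(ii) *$V$ is lower semicontinuous, and strictly convex where it is finite.*

(iii) *$\langle\lambda-\mu,\mathbb E[Y(\lambda)]\rangle\ge V(\lambda)-V(\mu)$ for $\lambda,\mu\in\Lambda$.*

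*Proof.* (i) If $\lambda$ is in the convex hull of $\mu_1,\dots,\mu_m\in\Lambda$, then $e^{\langle\lambda,x\rangle}\le\sum_ie^{\langle\mu_i,x\rangle}$ for all $x$. Hence $\lambda\in\Lambda$, and
$$\mathbb E\big[F^2(1+\|Z\|)e^{\langle\lambda,Z\rangle}\,\big|\,\mathscr F_T\big]\le(1+\|X_T\|)F^2\sum_ie^{-\langle\mu_i,X_T\rangle}\,\mathbb E\big[(1+\|X'\|)e^{\langle\mu_i,X'\rangle}\big].$$
The right side does not depend on $\lambda$ and is square integrable by the definition of $\Lambda$. Now use (2.1).

(ii) Lower semicontinuity follows from (2.1) and Fatou's lemma. For $\lambda\ne\mu$, the event $\{F\ne0,\ \langle\lambda-\mu,Z\rangle\ne0\}$ has positive probability, by independence and non-degeneracy. The strict convexity of the exponential therefore passes to $V$.

(iii) Apply $(a-b)e^a\ge e^a-e^b$ with $a=\langle\lambda,Z\rangle$ and $b=\langle\mu,Z\rangle$, multiply by $F^2$, and take expectations. $\square$

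A compact subset of the interior of $\Lambda_4$ is covered by finitely many cubes contained in $\Lambda$, so $\Gamma$ is bounded on it by (i). If $\Lambda_4=\mathbb R^d$, then $V+C^2$ is an everywhere finite Laplace transform, and so is smooth. By convexity, $\nabla V(\lambda)=0$ then holds exactly when $\lambda$ minimizes $V$.

## 3 Convergence of stochastic approximation algorithms

Take iid copies of the path $\{X_t:t\in[0,T]\}$. Let $\mathscr G_n$ be the $\sigma$-field generated by the first $n$ copies, and let $Y_n(\cdot)$ be $Y(\cdot)$ evaluated on the $n$-th copy. The step sizes are positive constants with
$$\textstyle\sum_n\varepsilon_n=+\infty,\qquad\sum_n\varepsilon_n^2<+\infty.$$
Both algorithms start from a deterministic $\lambda_0$, form the trial point
$$\widetilde\lambda_{n+1}:=\lambda_n-\varepsilon_nY_{n+1}(\lambda_n),\tag{3.1}$$
and then choose a $\mathscr G_{n+1}$-measurable $\lambda_{n+1}$. They differ only in this choice.

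**Lemma 3.1.** *Let the iterates lie in a closed convex set $D\subseteq\Lambda$. Suppose that $\Gamma$ is bounded on bounded subsets of $D$, and that $\lambda^*$ minimizes $V$ over $D$. Fix $R>0$ and put*
$$U(\lambda):=\|\lambda-\lambda^*\|^2\wedge R.$$
*Let $\{A_n\}_{n\in\mathbb N_0}$ be a finite, nonnegative, adapted sequence, eventually monotone along every path, such that*
$$U(\lambda_{n+1})+A_{n+1}\le U(\widetilde\lambda_{n+1})+A_n,\qquad n\in\mathbb N_0.\tag{3.2}$$
*Then $\mathbb E[\lim_nA_n]<+\infty$, and almost surely $U(\lambda_n)$ converges either to $0$ or to $R$.*

*Proof.* Let $K$ bound $\Gamma$ on $D\cap\{U<R\}$, and set $\Delta_n:=(V(\lambda_n)-V(\lambda^*))\mathbb 1(U(\lambda_n)<R)\ge0$. Then
$$\mathbb E\big[U(\widetilde\lambda_{n+1})\,\big|\,\mathscr G_n\big]\le U(\lambda_n)-2\varepsilon_n\Delta_n+K\varepsilon_n^2.\tag{3.3}$$
Indeed, if $U(\lambda_n)=R$, this holds because $U\le R$. Otherwise the left side is at most
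$$\mathbb E\big[\|\widetilde\lambda_{n+1}-\lambda^*\|^2\,\big|\,\mathscr G_n\big]=U(\lambda_n)-2\varepsilon_n\big\langle\lambda_n-\lambda^*,\mathbb E[Y_{n+1}(\lambda_n)\,|\,\mathscr G_n]\big\rangle+\varepsilon_n^2\Gamma(\lambda_n),$$
and Lemma 2.1 (iii) applies.

By (3.2) and (3.3),
$$S_n:=U(\lambda_n)+A_n+2\sum_{j<n}\varepsilon_j\Delta_j+K\sum_{j\ge n}\varepsilon_j^2$$
is a nonnegative supermartingale, and $S_0$ is a finite constant. It therefore has an integrable limit. Thus $\lim_nA_n$ is integrable and, almost surely, $\sum_j\varepsilon_j\Delta_j<+\infty$ and $U(\lambda_n)$ converges to some $u$.

Suppose that $u<R$. Then $\{\lambda_n\}$ is bounded, and $\Delta_n=V(\lambda_n)-V(\lambda^*)$ for large $n$. Since $\sum_j\varepsilon_j=+\infty$, we have $V(\lambda_n)\to V(\lambda^*)$ along some convergent subsequence. By Lemma 2.1 (ii), its limit minimizes $V$ over $D$, and so equals $\lambda^*$. Hence $u=0$. $\square$

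### 3.1 Constrained algorithms

Here $\lambda_0\in H$ and $\lambda_{n+1}:=\Pi_H[\widetilde\lambda_{n+1}]$, the point of $H$ nearest to the trial point.

**Theorem 3.2.** *Let $H$ be compact and convex, with $0\in H\subseteq\Lambda$ and $\sup_H\Gamma<+\infty$. (The last condition is automatic if $H$ is a polytope or lies in the interior of $\Lambda_4$.) Then $V$ has a unique minimizer $\lambda^*$ over $H$, $\lambda_n\to\lambda^*$ almost surely, and $V(\lambda^*)\le V(0)$.*

*Proof.* The minimizer exists and is unique by Lemma 2.1 (ii), and $V(\lambda^*)\le V(0)$ because $0\in H$. Projection onto the convex set $H$ does not increase the distance to $\lambda^*\in H$, so (3.2) holds with $A_n\equiv0$. Apply Lemma 3.1 with $D=H$ and $R>(\operatorname{diam}H)^2$. $\square$

### 3.2 Unconstrained algorithms

We first recover the existence result, Proposition 3.5 of [6]. Our hypothesis on $\nu$ follows at once from condition (3.3) there. Fatou's lemma is used for the same purpose in Proposition 1 of [10].

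**Proposition 3.3.** *If $\Lambda_4=\mathbb R^d$ and $\nu(\{z:\langle y,z\rangle>0\})>0$ for every unit vector $y$, then $\nabla V$ has exactly one zero.*

*Proof.* By Lemma 2.1 (ii), it suffices to show that $V(\mu_n)\to+\infty$ whenever $\|\mu_n\|\to+\infty$ and $\mu_n/\|\mu_n\|\to y$. For small $\delta>0$, the jumps $z$ with $\langle y,z\rangle>\delta$ occur at a positive finite rate. By the Lévy–Itô decomposition [13, Theorem 19.2], they contribute to $\langle y,X_T\rangle$ a compound Poisson term that is unbounded above and independent of the remainder. So $\langle y,X'\rangle$ is unbounded above, and the event $\{F\ne0,\ \langle y,Z\rangle>0\}$ has positive probability. On this event $F^2e^{\langle\mu_n,Z\rangle}\to+\infty$, and Fatou's lemma in (2.1) finishes the proof. $\square$

Now let $H_0\subseteq H_1\subseteq\cdots$ be compact sets such that
$$\text{every bounded subset of }\mathbb R^d\text{ is contained in some }H_k.\tag{3.4}$$
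This follows from $\bigcup_kH_k=\mathbb R^d$ if the sets are convex, or if each lies in the interior of the next. Put $\sigma(0):=0$ and proceed as follows.

- If $\widetilde\lambda_{n+1}\in H_{\sigma(n)}$, set $\lambda_{n+1}:=\widetilde\lambda_{n+1}$ and $\sigma(n+1):=\sigma(n)$.
- Otherwise a *truncation* occurs. Set $\sigma(n+1):=\sigma(n)+1$, and let $\lambda_{n+1}$ be a $\mathscr G_{n+1}$-measurable *replacement point*.

In the algorithm of Chen and Zhu, the replacement point is a fixed point such as $\lambda_0$. Write $\sigma(\infty):=\lim_n\sigma(n)$.

**Theorem 3.4.** *Assume $\Lambda_4=\mathbb R^d$, (3.4), and that $\nabla V(\lambda^*)=0$ for some $\lambda^*$.*

(i) *If all replacement points lie in a fixed bounded set $B$, then $\lambda_n\to\lambda^*$ almost surely and $\mathbb E[\sigma(\infty)]<+\infty$. In particular, $\sigma(\infty)<+\infty$ almost surely.*

(ii) *For arbitrary replacement points, almost surely either $\lambda_n\to\lambda^*$ or $\|\lambda_n\|\to+\infty$.*

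*Proof.* We use Lemma 3.1 with $D=\mathbb R^d$ and a positive integer $R$. By (3.4), choose $k$ with $\{U<R\}\subseteq H_k$. In both parts $A_n$ will be a function of $\sigma(n)$, so (3.2) needs checking only at truncations.

(i) Let $R$ be so large that $U\le R-1$ on $B$, and set
$$A_n:=\sigma(n)+R\,(k-\sigma(n))^+.$$
At a truncation, $U(\lambda_{n+1})\le R-1$. If $\sigma(n)<k$, then $A_{n+1}=A_n-(R-1)$, and (3.2) holds. If $\sigma(n)\ge k$, then $A_{n+1}=A_n+1$. In this case the trial point lies outside $H_k$, so $U(\widetilde\lambda_{n+1})=R$, and (3.2) holds again.

The lemma gives $\mathbb E[\sigma(\infty)]\le\mathbb E[\lim_nA_n]<+\infty$. Hence the iterates almost surely stay in the bounded set $\{\lambda_0\}\cup B\cup H_{\sigma(\infty)}$. The conclusion of the lemma holds almost surely for all large integers $R$ at once. Taking $R>\sup_n\|\lambda_n-\lambda^*\|^2$ gives $\lambda_n\to\lambda^*$.

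(ii) Set $A_n:=R\,(k-\sigma(n))^+$. At a truncation, either $A_{n+1}=A_n-R$ or $U(\widetilde\lambda_{n+1})=R$, so (3.2) follows from $0\le U\le R$. Almost surely, then, either $\lambda_n\to\lambda^*$, or $\|\lambda_n-\lambda^*\|^2\wedge R\to R$ for every integer $R$. $\square$

**Remark 3.5.** Part (i) is Theorem 3.7 of [6] in the reading of Section 1, with the number of truncations shown to be integrable as well as finite. Part (ii) covers nearest-point projection onto $H_{\sigma(n)}$. In that case the replacement points lie on the boundaries of the sets $H_k$, which recede to infinity. So, up to a null set, the iterates converge exactly when $\sigma(\infty)<+\infty$. For untruncated stochastic gradient descent, a dichotomy like (ii) was proved by Patel, Zhang and Tian [11].

## 4 Illustrations

We now show that the four conditions listed in Section 1 cannot be removed. In all examples, $T=1$ and $\varepsilon_n=\alpha/(n+1)$. The process is compound Poisson without drift, and $F$ is the indicator that it has no jump in $[0,1]$. With $p:=\mathbb P(F=1)$ and $\varphi:=\varphi_1$, we have $\Lambda_4=\Lambda_1$ and
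$$\varphi(\lambda)=\int(e^{\langle\lambda,z\rangle}-1)\,\nu(dz),\qquad V=pe^{\varphi}-p^2,\qquad Y=Fe^{\varphi}\nabla\varphi.$$
The iterate moves only on copies with no jump. If the $j$-th such copy has index $n_j$, then the $j$-th move has trial point $\lambda-t_je^{\varphi(\lambda)}\nabla\varphi(\lambda)$, where $t_j:=\alpha/n_j\le\alpha$.

Since $n_j/j\to1/p$, we have $\sum_jt_j=+\infty$ almost surely. For the same reason, the probability of the event $E:=\{t_j\ge1/j\text{ for all }j\}$ tends to one as $\alpha\to+\infty$.

**Example 4.1.** (Unconstrained algorithm) Let $d=1$ and $\nu=(\delta_1+\delta_{-1})/2$. Then $\varphi(\lambda)=\cosh\lambda-1$, $\Lambda_4=\mathbb R$ and $\lambda^*=0$.

(a) *Nearest-point projection can diverge.* Take $H_k=[-k-4,k+4]$ and $\lambda_0=3$. Suppose that before the $j$-th move $|\lambda|=j+2$ and the active set is $H_{j-1}$, as is the case for $j=1$. On $E$, the step is directed toward the origin and has length at least
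$$j^{-1}\sinh(j+2)\,e^{\cosh(j+2)-1}\ge\cosh(j+2)>2j+5.$$
It overshoots $H_{j-1}$, so the next iterate has modulus $j+3$ and the active set becomes $H_j$. By induction, $|\lambda_n|\to+\infty$ on $E$. This agrees with Remark 1 of [9], which calls the boundedness of the replacement points essential.

(b) *Condition (3.4) cannot be replaced by $\bigcup_kH_k=\mathbb R$.* Take $H_k=[-k-1,0]\cup[1/(k+1),k+1]$ and $\alpha=1/3$, and reset to $\lambda_0=1$. On $(0,1]$ we have $\lambda\le e^{\varphi(\lambda)}\sinh\lambda<3\lambda$, so the $j$-th trial point lies in $(0,(1-t_j)\lambda]$. Since $\sum_jt_j=+\infty$, every run ends in the gap $(0,1/(k+1))$ of its active set $H_k$. Almost surely, $\lambda_n=1$ infinitely often. $\square$

**Example 4.2.** (Constrained algorithm) Let $d=2$ and $\nu_0(dz):=e^{-3\|z\|}dz$. In both parts $0<\mathrm{Leb}(\Lambda_4)<+\infty$, and $H$ is a compact connected subset of $\Lambda$ containing the origin, as required in [6].

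(a) *Convexity cannot be dropped.* Take $\nu=\nu_0$, so that $\varphi$ is a strictly increasing function of $\|\lambda\|$ on $\{\|\lambda\|<3\}$. Let $H$ be the union of the left, top and right sides of $[0,1]^2$, and let $\lambda_0=(1,0)$. For small $\alpha$, each trial point from $\lambda_0$ is $(1-s,0)$ with $0\le s<1/2$, and is projected back to $\lambda_0$. Thus $\lambda_n\equiv\lambda_0$, although $V(\lambda_0)>V(0)$.

(b) *The bound on $\Gamma$ cannot be dropped.* Write $v(\theta):=(\cos\theta,\sin\theta)$ and, for $j\ge1$,
$$u_j:=(-1)^jv\big(\tfrac1j\big),\qquad w_j:=(-1)^jv\big(\tfrac1{2j}+\tfrac1{2(j+1)}\big).$$
Let $H$ be the convex hull of the compact set $P:=\{u_j:j\geq1\}\cup\{\pm v(0)\}$. On $P$, the function $\langle\cdot,w_j\rangle$ is maximal only at $u_j$ and minimal only at $u_{j+1}$. Both points are isolated in $P$, so each extreme value differs from all other values by at least some $\eta_j>0$.

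Choose $r_j$ so large that $r_je^{-r_j\eta_j}\le1$ and $2^{-j}r_j\eta_j\ge6+4e^2j$, and set
$$\nu:=\nu_0+\sum_{j\ge1}2^{-j}e^{-r_j\langle u_j,w_j\rangle}\delta_{r_jw_j}.$$
The total mass is less than $2$, so $\varphi>-2$. For $u\in P$, the $j$-th atom contributes $2^{-j}r_jw_j$ to $\nabla\varphi(u)$ if $u=u_j$, and a vector of norm at most $2^{-j}$ otherwise. The contribution of $\nu_0$ has norm at most $\int\|z\|e^{-2\|z\|}dz<2$. Hence $P\subseteq\Lambda$, so that $H\subseteq\Lambda$, and
$$\|\nabla\varphi(u_j)-2^{-j}r_jw_j\|\le3.$$

On $E$, the $j$-th move from $u_j$ has trial point $x=u_j-t\nabla\varphi(u_j)$ with $t\ge e^{-2}/j$. For $u\in P\setminus\{u_{j+1}\}$,
$$\langle x-u_{j+1},u-u_{j+1}\rangle\le4-t\,(2^{-j}r_j\eta_j-6)\le0,$$
which means that $\Pi_H[x]=u_{j+1}$. Started from $u_1$, the iterates therefore visit $u_1,u_2,\dots$ on $E$, and do not converge. $\square$

## 5 Concluding remarks

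Both convergence theorems rest on inequality (3.3), and the two algorithms differ only in the sequence $\{A_n\}$ that pays for their corrections. The jump structure enters the proofs only in Proposition 3.3.

The argument is not tied to gradients. Suppose that $h(\lambda):=\mathbb E[Y(\lambda)]$ is continuous, that $\langle\lambda-\lambda^*,h(\lambda)\rangle>0$ for $\lambda\ne\lambda^*$, and that $\Gamma$ is locally bounded. Putting $\langle\lambda_n-\lambda^*,h(\lambda_n)\rangle$ in place of $V(\lambda_n)-V(\lambda^*)$ in Lemma 3.1, the same proof gives Theorem 1 of Lelong [9]. It does not give his Theorem 2, which assumes only pathwise convergence of the localized noise series and is not needed here.
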